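# The universal learning curve of extensive-width ReLU networks with Gaussian weights is attained by GAMP-RIE and not beaten by low-degree polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network whose width is proportional to the input dimension $d$ can be learnt from $n=\Theta(d^2)$ samples, yet practical algorithms often stall on a sub-optimal "universal" learning curve. Barbier, Camilli, Nguyen, Pastore and Skerk derived this curve by statistical mechanics and asked whether an efficient learner can improve on it. We answer their question within the low-degree polynomial framework. The setting has Gaussian inputs and inner weights, Gaussian label noise, and a Lipschitz activation with linear odd part and non-zero second Hermite coefficient, such as ReLU. We prove that GAMP-RIE, run with smooth spectral denoisers, attains the universal curve to any fixed accuracy in polynomial time. We also prove that, for some $c>0$, no predictor of degree $d^c$ in the labels does asymptotically better, however it depends on the inputs. The two bounds match at every sample rate, width ratio and positive noise level, and for every sub-Gaussian readout law. This includes Gaussian readouts, for which the numerical evidence was inconclusive.

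## 1 Introduction

Near interpolation, a network with $k=\Theta(d)$ hidden neurons is trained on $n=\Theta(kd)$ samples. Barbier et al. (2025a) gave a replica theory of this regime with two kinds of solution. On the *universal branch* the student learns the linear and quadratic components of the teacher and treats everything else as noise. On the *specialisation branch* it aligns with individual teacher neurons. The second solution is predicted to be optimal once there are enough data, but for several targets the algorithms they tested reach it only after a time that appears exponential in $d$.

The universal branch is the predicted error of GAMP-RIE, the message-passing algorithm with a rotationally invariant denoiser of Maillard et al. (2024). Barbier et al. therefore asked whether this error is the best that polynomial time allows. They left open whether the answer changes when the readout weights are continuously distributed.

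Showing that the higher Hermite components of the teacher cannot be learnt would not answer this question. It would give a lower bound that is independent of the sample rate and tight at none. One must also show that these components *obstruct the estimation of the quadratic component* exactly as independent noise would, although they are deterministic functions of the same weights and inputs.

We prove this for learners that are low-degree polynomials in the labels, when the inner weights are Gaussian and the activation is of ReLU type. We also prove that GAMP-RIE follows its predicted curve on data from the actual network.

## 2 Setting and main results

### 2.1 Teacher-student setting

The teacher and the data are

$$
\lambda(x)=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma(w_i\cdot x),\qquad y_\mu=\lambda(x_\mu)+\sqrt\Delta\,z_\mu,\qquad 0\le\mu\le n .
$$

Here $w_i\sim\mathcal N(0,I_d/d)$, $x_\mu\sim\mathcal N(0,I_d)$ and $z_\mu\sim\mathcal N(0,1)$ are independent, and $\mu=0$ is the test sample. We fix $\alpha,\gamma,\Delta>0$ and let $d\to\infty$ with $k/d\to\gamma$ and $n/d^2\to\alpha$. Write $\sigma=\sum_\ell\mu_\ell\mathrm{He}_\ell/\ell!$. We make two assumptions.

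**(H1)** $\sigma$ is Lipschitz, $\sigma(t)-\sigma(-t)$ is linear, $\mu_0=0$ and $\mu_2\ne0$.

**(H2)** The readouts are deterministic and known, with $\max_i|v_i|=O(\log d)$. Their empirical moments converge to those of a sub-Gaussian law $P_v$ with unit second moment.

A non-zero $\mu_0$ only adds a known constant to the labels, so (H1) covers ReLU, softplus, GELU and SiLU. Readouts drawn i.i.d. from $P_v$ satisfy (H2) almost surely.

Let $\mathcal V$ be the space of symmetric $d\times d$ matrices, with $\langle B,C\rangle=\mathrm{Tr}(BC)/d$ and norm $|\cdot|$. Put

$$
S=\sqrt{d/k}\,\sum_iv_iw_iw_i^\top,\qquad a(x)=\sqrt{d/2}\,(xx^\top-I),\qquad \beta=\mu_2/\sqrt2 .
$$

The vector $a(x)$ is centred with identity covariance on $\mathcal V$, and we write $a_\mu=a(x_\mu)$. The function $h=\sigma-\mu_1\mathrm{He}_1-\frac{\mu_2}2\mathrm{He}_2$ is even and orthogonal to $1$ and $\mathrm{He}_2$. Its Gaussian variance is $g(1)=\sum_{\ell\ge3}\mu_\ell^2/\ell!$. The teacher splits as

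$$
\lambda(x)=\ell\cdot x+\beta\langle a(x),S\rangle+c_0+\zeta(x),\qquad \zeta(x)=\frac1{\sqrt k}\sum_iv_ih(w_i\cdot x). \tag{1}
$$

Here $\ell=\mu_1k^{-1/2}\sum_iv_iw_i$, and $c_0=\frac{\mu_2}{2\sqrt k}\sum_iv_i(|w_i|^2-1)$ has mean square $O(1/d)$.

The generalisation error of a predictor is $\varepsilon(\hat y)=\mathbb E(y_0-\hat y)^2$. A *learner of degree $D$* is a polynomial of total degree at most $D$ in $y_1,\dots,y_n$. Its coefficients are arbitrary measurable functions of $v$, of $x_0,\dots,x_n$ and of an independent random seed.

*Notations:* $L$ is a power of $\log d$ that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. For tensors, $\|\cdot\|$ is the Frobenius norm. A GOE matrix $Z$ has entries of variance $(1+\delta_{ij})/d$.

### 2.2 Main results

The spectral law of $S$ converges to a generalised Marchenko–Pastur law $\mu_S$. Since its expected fourth moment is bounded, the convergence holds in mean square for the Wasserstein distance $W_2$. Let $\mu_{Y(\hat q)}$ be the limiting spectral density of $Y(\hat q)=\sqrt{\hat q}\,S+Z$, and set

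$$
\mathrm{mmse}_S(\hat q)=\frac1{\hat q}\Big(1-\frac{4\pi^2}3\int\mu_{Y(\hat q)}^3\Big),\qquad \tilde\Delta=\frac{\Delta+g(1)}{\beta^2}.
$$

The universal branch of Barbier et al. (2025a) is

$$
e=\mathrm{mmse}_S(\hat q),\qquad \hat q=\frac{2\alpha}{\tilde\Delta+e},\qquad \varepsilon^{\rm uni}=\Delta+g(1)+\beta^2e . \tag{2}
$$

**Theorem 2.1.** *Assume (H1) and (H2). For all $\alpha,\gamma,\Delta>0$, the system (2) has a unique solution, and the following hold.*

**(a)** *For every $\delta>0$, GAMP-RIE with a fixed number of iterations and smooth spectral denoisers (App. B) satisfies $\limsup\varepsilon\le\varepsilon^{\rm uni}+\delta$.*

**(b)** *There is $c>0$ such that every sequence of learners of degree at most $d^c$ satisfies $\liminf\varepsilon\ge\varepsilon^{\rm uni}$.*

The obstruction in (b) is not statistical.

**Corollary 2.2.** *Assume also $g(1)>0$. For all large enough $\alpha$, the Bayes-optimal error is asymptotically smaller, by a positive constant, than the error of every learner of degree $d^c$.*

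*Proof.* Round each $w_i$ to a $\delta$-net of the ball of radius 2 with at most $(5/\delta)^d$ points. The neurons are independent, so the resulting change in $\lambda$ is within $O(\delta)$ in $L^2$ of its mean over the weights, which is a known function of $x$. We obtain $(5/\delta)^{kd}$ candidate functions, the best of which has expected error $\Delta+O(\delta^2)$.

Clip the candidates and the labels at $\pm B$ and minimise the empirical square loss. By Hoeffding's inequality this loses $O(B^2\sqrt{kd\log(5/\delta)/n})$ in clipped risk. The labels have bounded fourth moment, so the cost of clipping vanishes as $B\to\infty$. Taking $B$ large, $\delta$ small and then $\alpha$ large gives an error below $\Delta+g(1)/2$, whereas $\varepsilon^{\rm uni}\ge\Delta+g(1)$. ∎

**Earlier work.** For quadratic activation, Maillard et al. (2024) derived the Bayes-optimal error and introduced GAMP-RIE, and Xu et al. (2025) made the information-theoretic formula rigorous. The extension of the algorithm to generic activations, and the effective model in which $\zeta$ is noise, are due to Barbier et al. (2025a,b). They assume that this model remains valid at the algorithmic level. Defilippis et al. (2026) study specialisation gaps for message passing when the width diverges after the dimension. Zhou et al. (2026) study learning dynamics at extensive width.

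Sharp optimality of message passing against polynomials is known for rank-one matrix estimation (Montanari & Wein, 2025; Fu et al., 2026). Semerjian (2024) studies polynomial estimators for extensive-rank denoising. Cumulants entered low-degree estimation with Schramm & Wein (2022), and Kunisky et al. (2024) used Weingarten calculus for invariant problems. We use cumulants to transport every polynomial learner to a second model, in which the bound is information-theoretic.

## 3 Scope of the result

Part (b) places no computational restriction on the use of the inputs. It covers ridge regression with any kernel, and any iteration whose total degree in the labels stays below $d^c$. The readout law enters only through $\mu_S$, so continuous readouts give these learners no way off the universal branch.

Part (b) is not a lower bound against all polynomial-time algorithms. The low-degree heuristic has counterexamples (Buhai et al., 2025; Jia & Vijayaraghavan, 2026; Mao, 2026). We also do not claim that the algorithm in (a) is itself a polynomial. Binary inner weights and activations with a non-linear odd part are not covered.

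## 4 Accessing the lower bound: cumulant matching and information theory combined

We prove Theorem 2.1(b). Let $D=\lceil d^c\rceil$ with $c$ small. Fix a learner and freeze its seed and coefficients.

### 4.1 Reducing the number of readout values

Given the inputs, the error of the frozen learner is a polynomial of degree at most $2D$ in the teacher's readouts. It is symmetric because the $w_i$ are exchangeable. Hence it depends only on the power sums $p_j(v)=\sum_iv_i^j$ with $j\le2D$.

We now use the degree principle for symmetric polynomials (cf. Timofte, 2003). Maximise $p_{2D+1}$ on the compact set $\{v':p_j(v')=p_j(v),\ j\le2D\}$. If a maximiser had $2D+1$ distinct coordinates, the gradients of $p_1,\dots,p_{2D+1}$ would be independent there, by Vandermonde's formula. We could then increase $p_{2D+1}$ within the set.

So a maximiser $v'$ takes at most $2D$ values. It satisfies (H2) with the same $P_v$, since $\max|v_i'|\le k^{1/2D}\max|v_i|$. We may therefore assume that **$v$ takes at most $2D$ values**.

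### 4.2 Conditioning on the linear and quadratic order parameters

Call a level set of $v$ *large* if it has at least $d^{1-2c}$ elements. The other level sets contain $O(d^{1-c})$ neurons in total. Split $\zeta=\zeta^{\rm lg}+\zeta^{\rm sm}$ accordingly. Given $x$, the terms of $\zeta(x)$ are independent, and $\mathbb E\,h(\rho z)=O((\rho-1)^2)$ for a standard Gaussian $z$. Thus $\mathbb E\,\zeta^{\rm sm}(x)^2=o(1)$.

Let $\mathcal O$ be generated by the inputs, the neurons in the small level sets, and the sums $\sum_{i\in I}w_i$ and $\sum_{i\in I}w_iw_i^\top$ for each large level set $I$. Every term of (1) except $\zeta^{\rm lg}$ is $\mathcal O$-measurable.

Given $\mathcal O$, the large level sets are independent. Take one of size $m$ and put $\eta=m^{-1/2}$. Its pre-activation matrix $\Xi=(w_i\cdot x_\mu)_{i\in I,\mu}$ has a conditional law invariant under the orthogonal maps of $\mathbb R^m$ fixing $\mathbf 1$. It is therefore uniform on a set

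$$
\{\Xi:\ \Xi^\top\Xi=m(I+\eta A),\quad \eta\,\Xi^\top\mathbf 1=b\}, \tag{3}
$$

and the same holds for any subset of its columns. Let $G\in\mathcal O$ be the event that all entries of $A$ and $b$ are at most $L_0=\log^2d$ in modulus, for every large level set. Given the inputs, the rows of $\Xi$ are i.i.d. Gaussian with covariance $(x_\mu\cdot x_\nu/d)$. Hence $G$ holds w.o.p.

**Lemma 4.1 (conditional cumulants).** *Let $\Xi$ be uniform on (3), with the entries of $A,b$ bounded by $L_0$, and let $H_\mu=\sum_ih(\Xi_{i\mu})$. Let $\kappa$ be a joint cumulant of $r$ of these variables, involving $q$ distinct columns. Suppose $n_1$ columns occur exactly once and $n_2$ exactly twice. There are $C,c_1>0$ such that, whenever $rL_0\le m^{c_1}$:*

1. *$|\kappa|\le(rL_0)^{Cr}\,m\,\eta^{2n_1+n_2}$, unless $(q,r)=(1,2)$;*
2. *$|\kappa-m\,g(1)|\le L_0^C\,m\eta$ if $(q,r)=(1,2)$;*
3. *$\eta^r|\kappa|\le L_0^C\,\eta^5$ if $q=2$ and $3\le r\le6$.*

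The proof is in App. D. Let $\kappa_r$ be the conditional cumulant tensors of $(\zeta^{\rm lg}(x_\mu))_{0\le\mu\le n}$, and let $K=\kappa_2$. Summing over the level sets gives, uniformly on $G$,

$$
(\kappa_1)_\mu=o(1),\qquad K_{\mu\mu}=g(1)+o(1),\qquad |K_{\mu\nu}|\le d^{-2+4c}\quad(\mu\ne\nu), \tag{4}
$$

$$
|(\kappa_3)_{\mu\mu\mu}|\le Ld^{-1/2},\qquad |(\kappa_4)_{\mu\mu\mu\mu}|\le Ld^{-1}. \tag{5}
$$

### 4.3 Replacing the measure by cumulant matching

**Lemma 4.2.** *Let $U,U'$ be random vectors with finite moments, whose cumulant tensors differ by $\delta\kappa_r$. Let $z$ be an independent standard Gaussian vector and $\theta>0$. For every non-zero polynomial $p$ of degree at most $D$,*

$$
\left|\frac{\mathbb E\,p(U+\theta z)^2}{\mathbb E\,p(U'+\theta z)^2}-1\right|\le\exp\Big(\sum_{r=1}^{2D}\frac{\|\delta\kappa_r\|}{r!}\Big(\frac{2\sqrt D}\theta\Big)^r\Big)-1 .
$$

*Proof.* By the definition of cumulants,

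$$
\mathbb E\,p^2(U+\theta z)=\mathbb E\big[(e^{\sum_r\delta\kappa_r\cdot\partial^r/r!}\,p^2)(U'+\theta z)\big].
$$

Condition on $U'$ and put $P(z)=p(U'+\theta z)$. The Hermite expansion of $P$ gives $\mathbb E\|\partial^jP\|^2\le D^j\,\mathbb EP^2$. By the Leibniz rule and Cauchy–Schwarz, $\|\mathbb E\,\partial^j(P^2)\|\le(2\sqrt D)^j\,\mathbb EP^2$. Expand the exponential, use that the Frobenius norm is multiplicative on tensor products, and average over $U'$. ∎

The error is relative, so no bound on the learner's coefficients is needed.

Put $\theta^2=\Delta/2$. Write the vector of all $n+1$ labels as $y=M+\zeta^{\rm lg}+\theta\xi+\theta z$, where $M$ is $\mathcal O$-measurable and $\xi,z$ are independent standard Gaussian vectors. Define *surrogate labels*

$$
y'=M+\zeta'+\chi+\theta z .
$$

Given $\mathcal O$, the vector $\zeta'$ is Gaussian with mean $\kappa_1$ and covariance $K$, and is independent of $\xi,z$. The vector $\chi$ restores the skewness and kurtosis of each label:

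$$
\chi_\mu=s_1\xi_\mu+s_2\mathrm{He}_2(\xi_\mu)+s_3\mathrm{He}_3(\xi_\mu),
$$

where the coefficients, with $s_1>0$, solve

$$
6\theta^2s_2=(\kappa_3)_{\mu\mu\mu},\qquad 24\theta^3s_3+48\theta^2s_2^2=(\kappa_4)_{\mu\mu\mu\mu},\qquad s_1^2+2s_2^2+6s_3^2=\theta^2 .
$$

If (5) fails for the index $\mu$, set $\chi_\mu=\theta\xi_\mu$.

On $G$, the variable $\chi_\mu$ has variance $\theta^2$, and its third and fourth cumulants equal the entries in (5) up to $Ld^{-3/2}$. Its $r$-th cumulant is at most $(rL)^{Cr}d^{-(r-2)/2}$. Indeed, in Wick's formula a vertex of degree $j$ has weight at most $Ld^{-(j-1)/2}$, and a connected diagram on $r$ vertices has $\sum(j-1)\ge r-2$.

**Proposition 4.3.** *For $c$ small enough, uniformly on $G$ and over polynomials $p$ of degree at most $D$,*

$$
\mathbb E[p(y)^2\mid\mathcal O]=(1+o(1))\,\mathbb E[p(y')^2\mid\mathcal O].
$$

*Proof.* The first two cumulants agree. For $3\le r\le2D$, group the entries of $\delta\kappa_r$ by their pattern of equal indices. There are at most $r^r$ patterns, and one with $q$ distinct indices has at most $(n+1)^q$ entries. By Lemma 4.1(1) and the bound on $\chi$, its squared norm is at most

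$$
d^{Ccr}\,d^{\,2-r-2n_1-n_2+2q}=d^{Ccr}\,d^{\,2-w}.
$$

Here an index of multiplicity $t$ contributes $\max(1,t-2)$ to $w$, so $w\ge r/3$. If $w\ge3$, then $2-w\le-r/9$.

Two cases have $w\le2$.

- There are two indices, each of multiplicity at most 3. Lemma 4.1(3) bounds the squared norm by $d^{Cc}n^2d^{-5}$.
- There is one index and $r\in\{3,4\}$. The choice of $\chi$ bounds the squared norm by $Lnd^{-3}$.

Both bounds are at most $d^{-1+Cc}$. Thus $\|\delta\kappa_r\|\le d^{-r/20}$ for small $c$, and Lemma 4.2 applies. ∎

### 4.4 Final steps

Apply Proposition 4.3 to $p(y)=y_0-\hat y(y_1,\dots,y_n)$. Let $f$ be $\hat y(y_1',\dots,y_n')$ clipped to $[-d,d]$. Since $G$ holds w.o.p. and $\mathbb E(y_0')^4\le L$,

$$
\varepsilon(\hat y)\ge(1-o(1))\,\mathbb E(y_0'-f)^2-o(1).
$$

From here on $f$ may be any predictor.

**The test label.** Given $\mathcal O$, the vector $\zeta'+\theta z$ is Gaussian with covariance at least $\theta^2I$. By (4), regressing its test coordinate on the others explains a variance of at most $\theta^{-2}\sum_{\nu\ge1}K_{0\nu}^2=o(1)$. So $y_0'$ is the sum of three terms:

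- the signal $\ell\cdot x_0+\beta\langle a_0,S\rangle$;
- a term that is $o(1)$ in $L^2$;
- an innovation of variance $\Delta+g(1)+o(1)$, orthogonal to $f$ and to the first two terms.

Let $X$ denote the training inputs, let $y'_{\rm tr}$ denote the surrogate training labels, and put $u=\sum_iv_iw_i/|v|$, which determines $\ell$. The input $x_0$ is independent of $(S,u,X,y'_{\rm tr})$. Therefore

$$
\mathbb E(y_0'-f)^2\ge\Delta+g(1)+\beta^2\,\mathrm{MMSE}'-o(1),\qquad \mathrm{MMSE}'=\mathbb E\big|S-\mathbb E[S\mid u,X,y'_{\rm tr}]\big|^2 . \tag{6}
$$

**The training labels.** Resample the component $u$ of the Gaussian weight matrix. This produces a copy $S^\circ$ of $S$, independent of $u$, with $\mathbb E|S-S^\circ|^2\le L/d$. Consider the *effective quadratic model*

$$
y^\circ_\mu=\beta\langle a_\mu,S^\circ\rangle+\sqrt{\Delta+g(1)}\;z_\mu^\circ,\qquad 1\le\mu\le n, \tag{7}
$$

with independent standard Gaussian noise. By (4), the training block of $K$ satisfies

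$$
\|K^{1/2}-\sqrt{g(1)}\,I\|^2\le\sqrt n\,\|K-g(1)I\|=o(n)
$$

on $G$. Thus $(y'_\mu-\ell\cdot x_\mu)_{\mu\ge1}$ and $y^\circ$ can be coupled at mean squared distance $o(n)$, with the same independent component $\theta z$.

We use the Wasserstein continuity of entropy (cf. Polyanskiy & Wu, 2016). For a standard Gaussian vector $N$ independent of $(B_0,B_1)$,

$$
|\mathsf h(B_1+N)-\mathsf h(B_0+N)|\le(\|B_0\|_{L^2}+\|B_1\|_{L^2})\,\|B_1-B_0\|_{L^2}. \tag{8}
$$

This holds because, along the segment $B_t$, the derivative of the differential entropy $\mathsf h$ is $\mathbb E[(B_t-\mathbb E[B_t\mid B_t+N])\cdot(B_1-B_0)]$.

Fix $s>0$. Let $Y(s)=\sqrt s\,S+Z$ and $Y^\circ(s)=\sqrt s\,S^\circ+Z$. Conditionally on $(u,X)$, apply (8) to the labels, and then to the labels together with this matrix. Subtracting gives

$$
I(S;Y(s)\mid u,X,y'_{\rm tr})=I(S^\circ;Y^\circ(s)\mid X,y^\circ)+o(d^2).
$$

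By the I-MMSE relation, the left side is at most $sd^2\,\mathrm{MMSE}'/4$. By Proposition C.1, the right side is at least $\frac{d^2}4\int_0^se(\alpha,s')\,ds'-o(d^2)$, where $e(\alpha,\cdot)$ is continuous and $e(\alpha,0)=e$. Letting $d\to\infty$ and then $s\to0$ gives $\liminf\mathrm{MMSE}'\ge e$. Together with (6), this proves Theorem 2.1(b). ∎

## 5 Conclusion and perspectives

For ReLU-type networks with Gaussian weights, the universal branch has an exact algorithmic meaning even where it is not Bayes-optimal. GAMP-RIE attains it, and polynomials of degree $d^c$ do not go below it.

A cubic Hermite component would enlarge the off-diagonal cumulants of orders three and four beyond what Lemma 4.2 tolerates, so it calls for a richer surrogate. Binary weights lack the rotational symmetry behind (3). It also remains to raise the degree from $d^c$ to order $d$, the scale suggested by the observed training times.

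## A Matrix denoising and uniqueness of the fixed point

Let $\rho_\tau$ be the limiting spectral density of $S+\sqrt\tau Z$, with $\tau=1/\hat q$. Then

$$
\mathrm{mmse}_S(\hat q)=\tau-\tfrac{4\pi^2}3\tau^2\int\rho_\tau^3 .
$$

**Mutual information.** We use the known limit

$$
d^{-2}I(S;Y(\hat q))\to\iota(\hat q):=\frac14\int_0^{\hat q}\mathrm{mmse}_S . \tag{9}
$$

For orthogonally invariant matrices with bounded, convergent spectra, it follows from Guionnet & Zeitouni (2002); see Pourkamali et al. (2024) and Maillard et al. (2024).

It extends to our $S$ by replacing the eigenvalues with quantiles of a truncation of $\mu_S$. The left side is continuous under this change by (8). So is the right side, because $\rho_\tau$ is bounded and Hölder continuous with constants depending only on $\tau$ (Biane, 1997). These bounds also make $\mathrm{mmse}_S$ continuous. It is non-increasing because $\iota$ is a limit of concave functions.

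**Smooth denoisers.** Let $\mathsf u(x)=\mathrm{p.v.}\int\rho_\tau(x')\,dx'/(x-x')$. For $f\in C_c^\infty$, Stein's formula gives

$$
\lim\mathbb E|f(S+\sqrt\tau Z)-S|^2=\int(f-x)^2\rho_\tau+4\tau\int f\mathsf u\,\rho_\tau-\tau .
$$

Since $2\int x\mathsf u\rho_\tau=1$ and $\int\mathsf u^2\rho_\tau=\frac{\pi^2}3\int\rho_\tau^3$, this equals

$$
\mathrm{mmse}_S(1/\tau)+\int(f-x+2\tau\mathsf u)^2\rho_\tau . \tag{10}
$$

The last term can be made arbitrarily small by approximating $x-2\tau\mathsf u(x)$, the estimator of Bun et al. (2016).

**Lemma A.1.** *The function $\hat q\mapsto\hat q\,\mathrm{mmse}_S(\hat q)$ is non-decreasing.*

*Proof.* We show that $\tau\int\rho_\tau^3$ is non-decreasing in $\tau$. The Cauchy transform of $\rho_\tau$ satisfies

$$
G_\tau(z)=\int\frac{\mu_S(dt)}{\omega-t},\qquad \omega=z-\tau G_\tau(z),
$$

and hence $\partial_\tau G+GG'=0$. Fix $\epsilon>0$ and write $G_\tau(x+i\epsilon)=U-i\pi P$. Then $\partial_\tau P+\partial_x(UP)=0$, and integration by parts gives

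$$
\frac d{d\tau}\Big(\tau\int P^3\Big)=\int P^3(1-2\tau\partial_xU)=\int P^3\,(2\,\mathrm{Re}\,\omega'-1).
$$

We have $\omega'=1/(1-\psi)$ with $\psi=\tau\int(\omega-t)^{-2}\mu_S(dt)$. Moreover

$$
|\psi|\le\tau\int|\omega-t|^{-2}\mu_S(dt)=1-\epsilon/\mathrm{Im}\,\omega<1 .
$$

Hence $\mathrm{Re}\,\omega'\ge1/2$. Finally $P\to\rho_\tau$ in $L^3$ as $\epsilon\to0$. ∎

With side information $Y(s)$, $s\ge0$, the fixed point equations become

$$
e=\mathrm{mmse}_S(\hat q),\qquad(\hat q-s)(\tilde\Delta+e)=2\alpha .
$$

By Lemma A.1, $(\hat q-s)(\tilde\Delta+\mathrm{mmse}_S(\hat q))$ increases on $\hat q\ge s$ with slope at least $\tilde\Delta$. So there is a unique solution, whose $e$-component we call $e(\alpha,s)$. This proves the uniqueness in Theorem 2.1.

The two monotonicity properties make $\mathrm{mmse}_S$ locally Lipschitz on $(0,\infty)$, so the solution is locally Lipschitz for $\alpha>0$. The monotone iteration $e\mapsto\mathrm{mmse}_S(s+2\alpha/(\tilde\Delta+e))$ converges to it.

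## B State evolution of GAMP-RIE

Given pairs $(a_\mu,\tilde y_\mu)$ and side information $Y(s)$, start from $\hat S^0=0$ and $\omega^{-1}=0$, and iterate

$$
\omega_\mu^t=\tilde y_\mu-\langle a_\mu,\hat S^t\rangle+b_t\omega^{t-1}_\mu,\qquad R^t=\hat S^t+\frac1n\sum_\mu\omega_\mu^ta_\mu,\qquad \hat S^{t+1}=f_t\Big(\frac{R^t+\tau_t\sqrt s\,Y(s)}{1+s\tau_t}\Big).
$$

The functions $f_t\in C_c^\infty$ act on the spectrum, and $b_t,\tau_t$ are constants. Each step costs $O(nd^2)$ operations and one diagonalisation.

**Proposition B.1.** *Let $S$ be deterministic, with spectral law tending to $\mu_S$ in $W_2$. Let the pairs $(a(x_\mu),\tilde y_\mu)$ be i.i.d., with $\tilde y$ uniformly sub-exponential and*

$$
\mathbb E[\tilde y\,a]=S,\qquad \mathbb E\tilde y^2-|S|^2\to\tilde\Delta .
$$

*For every $\delta>0$ there are $T,f_t,b_t,\tau_t$, depending only on $\mu_S,\alpha,s,\tilde\Delta,\delta$, such that $\limsup\mathbb E|\hat S^T-S|^2\le e(\alpha,s)+\delta$.*

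*Proof.* **Gaussian samples.** Suppose first that $(a,\tilde y)$ is centred Gaussian with the same second moments. We apply the state evolution theorem of Berthier et al. (2020). It covers a Gaussian design and uniformly Lipschitz non-separable denoisers whose Gaussian correlations have limits. Here the limits exist by asymptotic freeness.

Take $b_t$ to be the limit of $n^{-1}$ times the expected divergence of the preceding denoiser. The theorem states that $|\hat S^t-S|^2$ converges in probability to a constant $e_t$. The constant $e_{t+1}$ is computed by replacing $R^t$ with $S+\sqrt{\tau_t}Z'$, where $Z'$ is an independent GOE matrix and $\tau_t=(\tilde\Delta+e_t)/2\alpha$. By (10), $e_{t+1}$ can be made arbitrarily close to $\mathrm{mmse}_S(s+1/\tau_t)$. App. A then gives the claim.

It remains to show that $\Phi=|\hat S^T-S|^2$, which is bounded, has the same limiting mean for the true samples. Universality results for independent entries, such as Chen & Lam (2021), do not apply to $a(x)$. We replace the samples one at a time.

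**Multilinear forms.** For a $j$-linear form $\mathsf T$ on $\mathcal V$ with $j\le3$, and for either law of $a$,

$$
|\mathbb E\,\mathsf T(a,\dots,a)|\le Cd^{j/2}\|\mathsf T\|,\qquad |\mathsf T(a,\dots,a)-\mathbb E\,\mathsf T(a,\dots,a)|\le Ld^{(j-1)/2}\|\mathsf T\|\quad\text{w.o.p.} \tag{11}
$$

For $a(x)$, expand by Wick's formula in $x$. Each contraction multiplies the Frobenius norm by at most $\sqrt d$, and the terms with $j$ contractions form the mean. For Gaussian $a$ there is at most one contraction, which costs at most $d$. Hypercontractivity gives the tail bounds.

**The cavity iteration.** Remove one sample from a mixed dataset and add an external input $\delta_t\in\mathcal V$ to each $R^t$. By the matrix Chernoff bound, $n^{-1}\sum_\nu a_\nu\otimes a_\nu$ has operator norm at most $L$ w.o.p. We condition on the remaining samples, assuming this bound, and on $Y(s)$. Then $R^t-\delta_t$ is an affine function of $\hat S^0,\dots,\hat S^t$ whose linear parts have norm at most $L$.

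The Fourier representation of $f$ and Duhamel's formula give

$$
|\mathrm D^jf(R)[B_1,\dots,B_j]|\le C\,|B_1|\prod_{i\ge2}\|B_i\|_{\rm op}. \tag{12}
$$

Since $\|B\|_{\rm op}\le\sqrt d\,|B|$, the $j$-th derivatives of $\hat S^t(\delta)$ and $\Phi(\delta)$ in unit directions are everywhere at most $Ld^{(j-1)/2}$, for $j\le4$. We also claim

$$
\|\mathrm D^j\Phi(0)\|\le Ld^{\,j-1},\qquad j=1,2,3. \tag{13}
$$

Let $\mathsf g,\mathsf g'$ be independent standard Gaussian inputs. A matrix obtained from $\mathsf g$ by a linear map of norm $\varrho$ has operator norm $O(\varrho d)$ in every $L^p$. So $\mathrm DR^t[\mathsf g]$ has operator norm at most $Ld$. Given $\mathsf g$, (12) shows that $\mathrm D^2R^t[\mathsf g,\mathsf g']$ is the image of $\mathsf g'$ under a map of norm at most $L\max_{t'}\|\mathrm DR^{t'}[\mathsf g]\|_{\rm op}$. Its operator norm is therefore at most $Ld^2$.

The gradient $\nabla\Phi$ is a sum of terms obtained by applying to $\hat S^T-S$ a bounded number of the self-adjoint maps $\mathrm Df_t$ and of linear maps of norm at most $L$. Differentiate it using (12), with the variations of $R^t$ measured in operator norm. This bounds $|\mathrm D\nabla\Phi[\mathsf g]|$ by $Ld$ and $|\mathrm D^2\nabla\Phi[\mathsf g,\mathsf g']|$ by $Ld^2$ in $L^2$, which is (13).

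**Inserting a sample.** Inserting $(a,\tilde y)$ amounts to setting $\delta_t=\omega^ta/n$, where

$$
\omega^t=\tilde y-\langle a,\hat S^t(\delta)\rangle+b_t\omega^{t-1}.
$$

Let $J_{tt'}=\partial\hat S^t/\partial\delta_{t'}$ at $\delta=0$, so that $\|J_{tt'}\|\le Ld$. By induction on $t$, Taylor's formula and (11) give w.o.p. $|\omega^t|\le L$, $|\delta_t|\le L/d$ and

$$
\langle a,\hat S^t(\delta)\rangle=\langle a,\hat S^t(0)\rangle+\sum_{t'<t}\omega^{t'}\,\frac{\mathrm{Tr}J_{tt'}}n+O(Ld^{-1/2}).
$$

Thus $\omega^t=\bar\omega^t+O(Ld^{-1/2})$, where $\bar\omega^t$ is a linear form in $(a,\tilde y)$ determined by the cavity iteration.

Now expand $\Phi$ to third order. By (11) and (13), the cubic term is at most $Ld^{7/2}/n^3$. The remainder is at most $Ld^{3/2}d^{-4}$. Hence, w.o.p.,

$$
\Phi(\delta)-\Phi(0)=\frac1n\sum_t\bar\omega^t\langle\nabla_t\Phi,a\rangle+\frac1{2n^2}\sum_{t,t'}\bar\omega^t\bar\omega^{t'}\,\mathrm{Tr}\,\nabla^2_{tt'}\Phi+O(Ld^{-5/2}).
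$$

The exceptional events contribute negligibly to the mean. The mean of the two displayed terms depends only on the second moments of $(a,\tilde y)$. Each replacement therefore changes $\mathbb E\Phi$ by at most $Ld^{-5/2}$, and there are $O(d^2)$ replacements. ∎

**Proof of Theorem 2.1(a).** W.o.p. the weight matrix has bounded operator norm, and $|w_i\cdot w_j-\delta_{ij}|\le L/\sqrt d$ for all $i,j$. The Hermite coefficients of $z\mapsto h(|w_i|z)$ of orders 0 and 2 are then $O(L/d)$ and $O(L/\sqrt d)$. So the projection of $\zeta$ on polynomials of degree at most two is $o(1)$ in $L^2$.

In the orders at least four, the cross terms are at most

$$
Ck^{-1}\sum_{i\ne j}|v_iv_j|(w_i\cdot w_j)^4=o(1).
$$

Hence $\mathbb E_x\zeta^2\to g(1)$. Also $\lambda$ is $O(1)$-Lipschitz with mean $o(1)$, so it is sub-Gaussian.

Let $\hat\ell$ be the average of $y_\mu x_\mu$ over $\lfloor d^{3/2}\rfloor$ samples. Then $\mathbb E|\hat\ell-\ell|^2=O(d^{-1/2})$. On the other samples put $\tilde y=(y-\hat\ell\cdot x)/\beta$. Conditionally on the weights and on $\hat\ell$, the decomposition (1) gives

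$$
|\mathbb E[\tilde ya]-S|\to0,\qquad \mathbb E\tilde y^2-|S|^2\to\tilde\Delta
$$

in probability. Apply Proposition B.1 with $s=0$ and signal $\mathbb E[\tilde ya]$. Since $\hat S^T$ is bounded, the predictor

$$
\hat y=\hat\ell\cdot x_0+\beta\langle a(x_0),\hat S^T\rangle
$$

has error $\Delta+g(1)+\beta^2\,\mathbb E|\hat S^T-S|^2+o(1)$. This proves (a). ∎

## C Mutual information in the effective model

**Proposition C.1.** *In the model (7), for every $s>0$,*

$$
\liminf d^{-2}I(S^\circ;Y^\circ(s)\mid X,y^\circ)\ge\frac14\int_0^se(\alpha,s')\,ds' .
$$

*Proof.* We use an area argument, as in Deshpande & Montanari (2014). Let $J_d(\alpha,s)=d^{-2}I(S^\circ;y^\circ,Y^\circ(s)\mid X)$, and let $M_d(\alpha,s)$ be the corresponding MMSE. Proposition B.1 gives $\limsup M_d\le e(\alpha,s)$.

The I-MMSE relation gives $\partial_sJ_d=M_d/4$. Since $a$ is isotropic and the Gaussian law maximises entropy, one more sample adds at most $\frac12\log(1+M_d/\tilde\Delta)$ to the mutual information.

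At the fixed point of App. A define

$$
J(\alpha,s)=\iota(\hat q)+\frac\alpha2\log\Big(1+\frac e{\tilde\Delta}\Big)-\frac{(\hat q-s)e}4 .
$$

This expression is stationary in $(\hat q,e)$. Therefore

$$
\partial_\alpha J=\tfrac12\log(1+e/\tilde\Delta),\qquad \partial_sJ=e/4,\qquad J(0,s)=\iota(s).
$$

Summing over the samples gives $\limsup J_d(\alpha,0)\le J(\alpha,0)$.

For $s_1>s$ we have $J_d(\alpha,s)\ge J_d(0,s_1)-\frac14\int_s^{s_1}M_d$. By (9),

$$
\liminf J_d(\alpha,s)\ge J(\alpha,s)-\big[J(\alpha,s_1)-J(0,s_1)\big].
$$

The bracket is at most $\alpha/(2s_1\tilde\Delta)$, because $e(\cdot,s_1)\le1/s_1$. Let $s_1\to\infty$ and subtract the bound at $s=0$. ∎

## D Conditional cumulants: proof of Lemma 4.1

We expand $\kappa$ in powers of $\eta$ with explicit coefficient bounds. Asymptotics at fixed $r$ then show that the first coefficients vanish. This passage from qualitative to uniform estimates is similar in spirit to Chen et al. (2024).

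### D.1 Expansion in $\eta$

Adding a dummy column if necessary, assume in this subsection that $q$ is even. Any $j\le r$ rows of $\Xi$ have the law of

$$
\eta\mathbf 1b^\top+\sqrt m\,R^{1/2}BV^{1/2},\qquad R=I_j-\eta^2\mathbf 1\mathbf 1^\top,\qquad V=I_q+\eta A-\eta^2bb^\top,
$$

where $B$ is a $j\times q$ corner of a Haar matrix in $O(m-1)$. The density of $B$ is proportional to $\det(I-B^\top B)^{(m-j-q-2)/2}$ on $\{B^\top B\prec I\}$ (Eaton, 1989, Ch. 7).

With $\tilde Y=Y-\eta\mathbf 1b^\top$, the density of the $j$ rows relative to the standard Gaussian law is therefore, on its support,

$$
\begin{aligned}
\rho(\eta,Y)={}&e^{\|Y\|^2/2}\,(\det R)^{-q/2}(\det V)^{-j/2}\prod_{i=0}^{j-1}\prod_{l=1}^{q/2}\big(1-(1+i+2l)\eta^2\big)\\
&\times\det\big(I-\eta^2V^{-1}\tilde Y^\top R^{-1}\tilde Y\big)^{(\eta^{-2}-j-q-2)/2}.
\end{aligned}
$$

Let $Q=(rL_0(1+\|Y\|))^C$. Expanding the logarithms of the determinants shows that $\log\rho$ extends analytically to $|\eta|\le1/Q$. It vanishes at $0$ and has modulus at most 1 on this disc. The Taylor coefficients $\rho_l$ are polynomials in $(Y,A,b)$ with $|\rho_l|\le3Q^l$. At $\eta=m^{-1/2}$ and for all $Y$,

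$$
\Big|\rho-\sum_{l<J}\rho_l\eta^l\Big|\le(\rho+6)(2\eta Q)^J .
$$

For $2\eta Q\le1$ this is Taylor's bound, and otherwise it follows term by term. The entries of $Y$ are uniformly sub-Gaussian under both laws, so we may integrate this inequality. We take $J=4r$.

A joint moment of $r'\le r$ of the $H_\mu$ is a sum over partitions of the factors into $j$ rows. Each term is $m(m-1)\cdots(m-j+1)$ times an integral against $\rho$. Put $\Theta=(rL_0)^C$. Since $|h(t)|\le C(1+t^2)$, the moment multiplied by $\eta^{2r'}$ has an expansion with $l$-th coefficient at most $\Theta^{r'+l}$ and remainder at most $\Theta^{r'+J}\eta^J$.

When $\Theta\eta$ is small, such expansions can be multiplied, at the price of enlarging $C$. The moment-cumulant formula gives

$$
\eta^{2r}\kappa=\sum_{l<4r}c_l(A,b)\,\eta^l+O(\Theta^{5r}\eta^{4r}),\qquad |c_l|\le\Theta^{r+l}. \tag{14}
$$

Each $c_l$ is a polynomial in $(A,b)$ that does not depend on $m$. It depends continuously on $h$ in the Gaussian $L^{2r}$ norm. For fixed $r$ and bounded $(A,b)$, the expansion also holds when the $r$ sums use arbitrary polynomials in place of $h$.

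It now suffices to show that the coefficients below the claimed orders vanish, and to identify the leading one in part 2. By density we may assume that **$h$ is a finite combination of $\mathrm{He}_p$ with $p\ge4$ even, that $r$ is fixed, and that $m\to\infty$**.

### D.2 Proof of part 1

Draw $(A,b)$ from a standard Gaussian matrix $\Xi$ through (3). They converge in law to a non-degenerate Gaussian. If $c_l$ is the first non-zero polynomial in (14), then $\eta^{2r-l}\kappa$ has a non-zero limit in law. So it is enough to prove

$$
\|\kappa\|_{L^2}=O(m\,\eta^{2n_1+n_2}).
$$

**Vertices.** Let $\mathsf z_i$ and $\mathsf g_\mu$ be the projections on $\mathbf 1^\perp$ of the $i$-th basis vector and of column $\mu$. The conditional law is obtained by applying a Haar matrix $O\in O(m-1)$ to all the $\mathsf g_\mu$. By the addition formula,

$$
\sum_i\mathrm{He}_p(\eta b_\mu+\mathsf z_i\cdot O\mathsf g_\mu)=\sum_{l\le p}\binom pl\eta^{p-l}\,\mathrm{He}_{p-l}(b_\mu)\,\big\langle(O^\top)^{\otimes l}T_l,\mathrm{He}_l(\mathsf g_\mu)\big\rangle,
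$$

where $T_l=\sum_i\mathsf z_i^{\otimes l}$ and $\mathrm{He}_l(\mathsf g)$ is the Hermite tensor.

Choose one term for each of the $r$ variables, and view it as a vertex with $l$ half-edges and weight $\eta^{p-l}$. Only an even total number $2N$ of half-edges contributes. A pairing $\pi$ of them defines a multigraph with $c(\pi)$ components and an invariant tensor $\delta_\pi$. Since $\mathsf z_i\cdot\mathsf z_j=\delta_{ij}-1/m$, summing along a spanning forest gives

$$
|\langle\delta_\pi,\textstyle\bigotimes T_l\rangle|=O(m^{c(\pi)}).
$$

**Weingarten expansion** (cf. Collins & Śniady, 2006). A *switch* re-pairs the four ends of two edges. Let $\mathrm{dist}$ be the switch distance and $m'=m-1$. The Gram matrix of the $\delta_\pi$ has entries $m'^{\,N-\mathrm{dist}(\pi,\tau)}$. Haar averaging is the orthogonal projection on their span. Inverting the Gram matrix by a Neumann series gives

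$$
\mathbb E\bigotimes(O^\top)^{\otimes l}T_l=\sum_{\pi=\pi_0\ne\pi_1\ne\dots\ne\pi_j=\tau}(-1)^j\,m'^{-N-\Lambda}\,\langle\delta_\pi,\textstyle\bigotimes T_l\rangle\,\delta_\tau,
$$

where $\Lambda=\sum_i\mathrm{dist}(\pi_{i-1},\pi_i)$.

For a partition of the vertices, the product of the moments of its blocks is the same sum restricted to chains that respect the partition. Indeed the restricted Gram matrix is a tensor product. By Möbius inversion, *the cumulant is the sum over chains whose union graph is connected*.

**Length of a connected chain.** Call a component of $\tau$ a *dipole* if it consists of the two vertices of a twice-occurring column, joined by at least four edges and without loops. Let $\nu$ be the number of dipoles. We claim that, unless $(q,r)=(1,2)$,

$$
\Lambda\ge c(\pi)-1+\nu/2 . \tag{15}
$$

Refine the chain into $\Lambda$ switches and read it from $\tau$ to $\pi$. Call a switch *joining* if it connects two components of the union of the pairings seen so far. There are exactly $c(\tau)-1$ joining switches.

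Any switch raises the current number of components by at most one, and a joining switch does not raise it. So the quantity

$$
1-(\text{change in }c)-\mathbf 1_{\rm joining}
$$

is non-negative at each switch. Its sum over the chain is $\Lambda-c(\pi)+1$.

Every dipole is touched by some switch, since the union is connected and contains other vertices. Consider the first such switch.

- If both edges lie in the dipole, the switch is not joining and leaves $c$ unchanged.
- If only one does, the switch is joining and lowers $c$, because that edge is not a bridge.

In both cases the quantity above equals 1. A switch is the first for at most two dipoles, which proves (15). The coefficient of $\delta_\tau$ in the cumulant is therefore $O(m^{1-N}\eta^{\nu})$.

**Contraction with the columns.** Apply Wick's product formula to the Hermite tensors that share a column. It contracts some half-edges of distinct vertices of that column and leaves the others free. The contractions and the edges of $\tau$ form paths and cycles. By orthogonality of Hermite tensors, each path contributes $O(\sqrt m)$ to the $L^2$ norm and each cycle contributes $O(m)$.

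Include the factor $m^{-N}$. A path with $t$ edges of $\tau$ then contributes $\eta^{2t-1}$, and a cycle contributes $\eta^{2t-2}$. So we may assign $\eta^{1/2}$ to each free half-edge, and $\eta$ to each contraction that does not lie on a cycle with $t=1$.

- A column occurring once has only free half-edges. It receives $\eta^{p-l+l/2}\le\eta^2$.
- A column occurring twice receives $\eta$ if one of its vertices has $l<p$. Otherwise its number of free half-edges is even. It then receives $\eta$ unless all its half-edges lie on cycles with $t=1$. In that case it is a dipole and receives $\eta$ from (15).

This gives $O(m\,\eta^{2n_1+n_2})$ and proves part 1. Discarding all the gains, the same argument shows that joint cumulants of sums of arbitrary polynomials are $O(m)$.

### D.3 Proof of parts 2 and 3

For a standard Gaussian column, $(\eta H,A,b)$ converges in law to a triple of independent Gaussians, because $h$ is orthogonal to $1,\mathrm{He}_1,\mathrm{He}_2$. The fourth moment of $\eta H$ is bounded, and its conditional mean tends to zero by part 1. Testing against compactly supported functions of $(A,b)$ shows that the leading coefficient of $\eta^2\kappa$ is the constant $\mathbb E\,h^2$. This proves part 2.

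For part 3, fix $(A,b)$ and put $X_\mu=\eta H_\mu$ for $\mu=1,2$. The two projected columns, once normalised, are uniform on $\mathbb S^{m-2}$ with a prescribed inner product $\varrho=O(\eta)$. The Funk–Hecke formula gives

$$
\mathrm{Cov}\big(F(X_1),F'(X_2)\big)=\sum_{p\ge1}P_p(\varrho)\,\langle F_p,F'_p\rangle,\qquad P_p(\varrho)=O(\eta^p). \tag{16}
$$

Here $F_p$ is the spherical harmonic component of degree $p$, and $P_p$ is the Gegenbauer polynomial with $P_p(1)=1$. For polynomial $F,F'$ the sum is finite.

These components are invariant under permutations of the neurons. On the sphere in $\mathbf 1^\perp$ the first two power sums are constant. So there is no invariant harmonic of degree 1 or 2. In each degree $p=3,4$ the invariant harmonics are spanned by the centred $p$-th power sum of the projected column, whose variance is of order $m$. Let $\phi_p$ be its normalised version.

Let the columns occur $t_1$ and $t_2$ times, and take $F,F'$ to be the Appell polynomials of these degrees, defined by $e^{sX}/\mathbb Ee^{sX}=\sum_tF^{(t)}(X)s^t/t!$. By this generating function, the left side of (16) is the sum of products of cumulants over the partitions in which every block meets both columns. By induction, all mixed cumulants of $X_1,X_2$ are $O(\eta^3)$. So the left side equals $\eta^r\kappa+O(\eta^6)$.

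Likewise, $\mathbb E[F^{(t)}(X)\phi_p]$ is the joint cumulant of $\phi_p$ and $t$ copies of $X$. It is $O(\eta^{t-1})$ by the end of App. D.2. For $t=1$ and $p=3$ it is $O(\eta)$, because $\phi_3$ is odd and $h$ is even, so only the shift $\eta b_\mu$ contributes.

Since $r\ge3$, one of $t_1,t_2$ is at least 2. The terms $p=3$, $p=4$ and $p\ge5$ of (16) are then all $O(\eta^5)$. Thus $\eta^r\kappa=O(\eta^5)$, and (14) makes the bound uniform. ∎
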